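# Multi-User Channel Exploration with Imperfect Sensing: A Geometric-Mean Law for Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $U$ secondary users that share $N>UM$ independent channels with unknown idle probabilities. In each slot a user senses up to $M$ channels with a known imperfect detector and transmits on up to $K$ of those sensed idle. Regret is measured against the best allocation of disjoint channel sets. Assuming that the $UM$ best channels are strictly better than the rest, we give a distributed policy that uses only sensing results and acknowledgements and has logarithmic regret. Its asymptotic coefficient is at most a sum of inverse gaps times an explicit factor, which for fixed $K$ decays exponentially in $M$. The rate of decay is set by the geometric mean of the probabilities that the best channels are sensed busy. For uniformly good policies whose sensing sets rarely overlap, even centrally scheduled ones, we prove a lower bound of the same form. When the idle probability of the marginal channel is bounded away from 0 and 1, the two bounds differ by a factor depending only on $K$ and the detector. The key step is a proof that every optimal allocation is balanced.

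**Keywords:** Opportunistic spectrum access · Imperfect sensing · Multi-player bandits · Regret bounds

## 1 Introduction

In a cognitive radio network, secondary users (SUs) transmit on licensed channels that the primary users leave idle. When the channel statistics are unknown, the SUs must learn them while avoiding one another. The throughput lost in this process is the regret $R(t)$. An SU that senses more channels than it can use should be able to explore cheaply. This paper determines how cheaply.

Xu, Zhang, Yan and Wang [1] introduced the multi-user problem in which each SU senses $M$ channels and accesses $K$ of them, extending the single-user model of [2]. Their main result [1, Theorem 2] is an $O(\ln t)$ bound for a distributed policy. Its coefficient contains $U^2K\binom{2U-1}{U}$ times the sum of the inverse squared gaps between all pairs of the $UM$ best channels. The bound thus grows exponentially with $U$, and it gets worse when more channels are sensed. It is also measured against a fixed allocation by rank, which [1, Lemma 3] asserts to be optimal. Section 5 shows that this allocation can lose a constant amount in every slot.

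Much more is known when each user selects one channel. Logarithmic regret was obtained in [3,4], and under imperfect sensing in [5]. With collision indicators, users can signal to one another [6] and attain the exact centralized constant [7]; nonlinear system rewards are treated in [10]. When users see only their rewards, the bounds of [8,9] contain coordination terms proportional to $\ln t$. Such terms would swamp the exponentially small coefficient sought here.

The closest precedent for exponential decay is the cascading bandit, which resembles the case $U=K=1$. There the probability of reaching the last list position enters the lower bound [11,12], and exploring at that position was proposed in [12]. Noisy observations are considered in [13]. The bounded regret obtained for probing in [14] is measured against a single arm rather than a set. With several SUs, the new difficulty is that the benchmark is a partition problem. For $K=1$ it is a variant of scheduling unreliable jobs on parallel machines, which is NP-hard in general [15,16].

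We evaluate the regret coefficient without solving that partition problem. Let $\theta_1\ge\dots\ge\theta_N$ be the idle probabilities, and suppose $\theta_{UM}>\theta_{UM+1}$. Let $y_j$ be the probability that channel $j$ is sensed busy, and let the detection and false-alarm probabilities satisfy $0<P_f<P_d<1$. Put

$$
H=\sum_{i>UM}\frac1{\theta_{UM}-\theta_i},\qquad
\Lambda=\Big(\frac MK\Big)^{K-1}\Big(\prod_{j=1}^{UM}y_j\Big)^{1/U}. \tag{1}
$$

Note that $\Lambda\le M^{K-1}P_d^{M}$. With a constant $C$ depending only on $(P_d,P_f)$, we prove the following.

(i) A distributed policy achieves, against the best disjoint allocation,

$$
\limsup_{t\to\infty}\frac{R(t)}{\ln t}\le\frac{2(1-P_f)}{(P_d-P_f)^2}\,\min\{1,C^K\Lambda\}\,H
$$

(Theorem 2). There is no factor growing with $U$, and no gap between two of the best channels appears.

(ii) If $\theta_{UM}<1$, every uniformly good policy whose sensing sets rarely overlap satisfies

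$$
\liminf_{t\to\infty}\frac{R(t)}{\ln t}\ge(1-P_d)\,\theta_{UM}(1-\theta_{UM})\,C^{-K}\Lambda H
$$

(Theorem 1). The restriction on overlaps is not needed when $\theta_1=\theta_{UM}$.

(iii) In every optimal allocation, each SU finds fewer than $K$ of its channels sensed idle with a probability within a factor $C^K$ of $\Lambda$ (Lemma 3).

These results concern the coefficient of $\ln t$. Our lower-order term is not explicit, and the policy enumerates allocations, so we make no claim about short horizons or running time.

Section 2 defines the model. Section 3 analyses the genie-aided rule and proves the lower bound. Section 4 presents and analyses the distributed policy. Section 5 gives numerical examples, and Section 6 concludes.

## 2 System Model and Problem Formulation

Let $1\le K\le M$ and $N>UM$. Channel $j$ is idle with probability $\theta_j\in[0,1]$, independently across channels and slots. Write

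$$
b=1-P_f,\qquad q=1-P_d,\qquad \delta=P_d-P_f=b-q .
$$

An idle channel is sensed idle with probability $b$, and a busy channel with probability $q$. So channel $j$ is sensed idle with probability $f(\theta_j)=q+\delta\theta_j$, and $y_j=1-f(\theta_j)\in[P_f,P_d]$. Sensing errors are independent across channels and slots. SUs that sense the same channel in the same slot may obtain conditionally independent results or identical results; our proofs cover both conventions.

In each slot an SU senses at most $M$ channels and transmits on at most $K$ of those it senses idle. A transmission earns one unit, and is acknowledged (ACK), if the channel is idle and no other SU transmits on it. A missing ACK does not reveal its cause. The SUs know $N,U,M,K,P_d,P_f$, the channel labels and the slot number. They have no identifiers, shared randomness or control channel, and they do not know the horizon.

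For the analysis we number the channels so that $\theta_1\ge\dots\ge\theta_N$. We call $\theta$ *separated* if $\theta_{UM}>\theta_{UM+1}$. Channels $i>UM$ are called *inferior*, and $\Delta_i=\theta_{UM}-\theta_i$.

A *list* is a sequence of $M$ distinct channels. To *play* a list is to sense all its channels and transmit on the first $K$ that are sensed idle, or on all of them if there are fewer. For a set $A$ of channels, let

$$
Q(A)=\Pr(\text{fewer than }K\text{ channels of }A\text{ are sensed idle}).
$$

The *reach* $r_j$ of channel $j$ in a list is the value of $Q$ on its predecessors. An SU playing the list alone receives an ACK on $j$ with probability $a_j(\theta)=b\theta_jr_j$. The *value* of the list is $\sum_j a_j(\theta)$.

The conditional idle probability $b\theta_j/f(\theta_j)$ increases with $\theta_j$. Hence, on a given sensing set, the list sorted by decreasing $\theta_j$ is an optimal access rule for a lone SU.

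A *plan* $\sigma=(\sigma_k)_{k\in\mathbb Z_U}$ consists of $U$ disjoint lists. Its set of channels is $B(\sigma)$, and its total value is $F(\sigma,\theta)$. The genie-aided rule earns $V(\theta)=\max_\sigma F(\sigma,\theta)$ per slot, and

$$
R(t)=tV(\theta)-\mathbb E[\text{total reward in slots }1,\dots,t]. \tag{2}
$$

This is the benchmark of [1, Eq. (10)] with disjoint sensing sets, as in the proof of [1, Lemma 3]. It is at least the value of the allocation used in [1], so our upper bound also holds against that allocation.

Given the past and the policy's random draws, the SUs use a *profile* in each slot. A profile specifies, for every SU, a sensing set and a map from its own sensing results to its transmissions. There are finitely many profiles. The *loss* of a profile is $V(\theta)$ minus its expected reward. Losses lie in $[-UK,UK]$, and $R(t)$ is the expected sum of the losses. A profile *overlaps* if two of its sensing sets intersect. We write $Z(t)$ for the expected number of overlapping slots up to time $t$.

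*Notation:* $\mathrm{kl}$ is the Bernoulli relative entropy, and $\beta(x)=\Pr(\mathrm{Bin}(M-1,f(x))<K)$. The letter $c$ denotes positive constants that may change from line to line. In Section 3 they depend only on $(P_d,P_f)$.

## 3 Centrally Scheduled Sensing and Access for Multiple SUs

In this section a central agent may choose each profile using the past observations of all SUs. We first study optimal plans and then bound the regret from below.

### 3.1 The Genie-Aided Rule

Lemmas 1–3 also hold when $N=UM$.

**Lemma 1.** *The value of a list is affine in each $\theta_j$. Its slope $w_j$ satisfies $qr_j\le w_j\le br_j$.*

*Proof.* Condition on the sensing results of the other channels in the list. If at least $K$ predecessors of $j$ are sensed idle, channel $j$ has no effect. The opposite event has probability $r_j$. On that event, $j$ is accessed whenever it is sensed idle, and it then displaces the $K$th sensed-idle channel among the others, if there is one.

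Let $p\in[0,1]$ be the conditional idle probability of the displaced channel, with $p=0$ if there is none. The conditional reward is $b\theta_j-f(\theta_j)p$ plus a term free of $\theta_j$. Its slope is $b-\delta p\in[q,b]$. ∎

All reaches are positive, so list values are strictly increasing in each coordinate. In particular, the channels of an optimal plan have idle probabilities $\theta_1,\dots,\theta_{UM}$.

Define the *load* of a set $A$ by $X(A)=-\sum_{j\in A}\ln y_j$. Each channel contributes between $x_-=-\ln P_d>0$ and $x_+=-\ln P_f$. Put $\psi(n)=(K-1)\ln(1+n/K)$.

**Lemma 2.** *For every set $A$, $\ |\ln Q(A)+X(A)-\psi(|A|)|\le cK$.*

*Proof.* We have

$$
Q(A)=e^{-X(A)}\sum_{S\subseteq A,\ |S|<K}\ \prod_{j\in S}\frac{f(\theta_j)}{y_j}.
$$

Each ratio lies in $[q/P_d,\,b/P_f]$. So, with $n=|A|$ and $d=K-1$, the sum is within a factor $e^{cK}$ of $\sum_{k\le d}\binom nk$. This settles the case $d=0$.

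For $d\ge1$, let $z=\max\{1,n/d\}$. The standard binomial bounds give $z^d\le\sum_{k\le d}\binom nk\le(ez)^d$, and $z$ is within a factor 2 of $1+n/K$. ∎

The next lemma is the source of the geometric mean. An exchange argument controls the loads of two lists only until one of them is full. To get past that point, we convert loads into channel counts and then convert back.

**Lemma 3.** *There is a constant $C=C(P_d,P_f)$ such that, for every $\theta$, every list $A$ of every optimal plan, and every $j\in A$,*

$$
C^{-K}\Lambda\le Q(A)\le Q(A\setminus\{j\})\le C^K\Lambda. \tag{3}
$$

*Proof.* For any set $S$ and any $j\in S$,

$$
Q(S)\le Q(S\setminus\{j\})\le Q(S)/P_f. \tag{4}
$$

Sorting the lists preserves both optimality and the underlying sets, so assume that they are sorted.

Fix two different lists $A,A'$. Let $z_1>\dots>z_p$ be the distinct idle probabilities occurring in them, and put $\xi_k=-\ln(1-f(z_k))$. Then $x_+\ge\xi_1>\dots>\xi_p\ge x_-$. Let $A_k$ and $A'_k$ be the prefixes consisting of the channels with idle probability at least $z_k$. Put

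$$
D_k=X(A_k)-X(A'_k),\qquad e_k=|A_k|-|A'_k|,\qquad D_0=e_0=0.
$$

Then

$$
D_k-D_{k-1}=\xi_k(e_k-e_{k-1}). \tag{5}
$$

*Step 1: there is $E=cK$ such that $|A'_k|<M$ implies $D_k\le E$.* We may assume that $A_k$ is nonempty. Let $j$ be its last channel, and let $j'$ be the first channel of $A'$ after $A'_k$. Then $\theta_j>\theta_{j'}$.

Exchanging these two channels in place changes the value of the plan by $(\theta_j-\theta_{j'})(w_{j'}-w_j)$. Optimality therefore gives $w_{j'}\le w_j$. By Lemma 1 and (4),

$$
qQ(A'_k)\le bQ(A_k)/P_f.
$$

With $n=|A_k|$ and $n'=|A'_k|$, Lemma 2 now yields

$$
x_-n-x_+n'\le D_k\le\psi(n)-\psi(n')+cK. \tag{6}
$$

Since $\ln(1+v)\le x_-v/2+c$ for all $v\ge0$, we have $\psi(n)\le x_-n/2+cK$. Also $\psi(n')\ge0$. Hence (6) gives $n+K\le c(n'+K)$, and so

$$
\psi(n)-\psi(n')=(K-1)\ln\frac{n+K}{n'+K}\le cK.
$$

Substituting this into (6) proves the claim. By symmetry, $|A_k|<M$ implies $D_k\ge-E$.

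*Step 2: $|e_k|\le2E/x_-$ for every $k$.* Dividing (5) by $\xi_k$ and summing by parts gives

$$
e_k=\frac{D_k}{\xi_k}-\sum_{l<k}D_l\Big(\frac1{\xi_{l+1}}-\frac1{\xi_l}\Big). \tag{7}
$$

The differences in parentheses are positive, and their sum is at most $1/x_-$.

Let $k^*$ be the first index at which one of the two prefixes has $M$ channels; by symmetry, say $|A_{k^*}|=M$. There are three ranges of $k$.

- For $k<k^*$, Step 1 gives $|D_l|\le E$ for all $l\le k$, and (7) proves the claim.
- At $k^*$, either $|A'_{k^*}|=M$ and $e_{k^*}=0$, or Step 1 gives $D_{k^*}\le E$. In the latter case (7) yields $0\le e_{k^*}\le2E/x_-$.
- For $k>k^*$, only $A'_k$ can grow, so $0\le e_k\le e_{k^*}$.

*Step 3: the total loads are close.* Both lists have $M$ channels, so $e_p=0$. Summing (5) by parts gives

$$
|X(A)-X(A')|=\Big|\sum_{k<p}e_k(\xi_k-\xi_{k+1})\Big|\le\frac{2Ex_+}{x_-}\le cK.
$$

Thus every list has load within $cK$ of the average load $-\frac1U\sum_{j\le UM}\ln y_j$. This is trivially true for $U=1$ as well. Lemma 2, inequality (4) and the bounds $M/K\le1+M/K\le2M/K$ now give (3). ∎

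With this constant $C$, define

$$
Q^-=\max\{\beta(\theta_1),\,C^{-K}\Lambda\},\qquad Q^+=\min\{\beta(\theta_{UM}),\,C^K\Lambda\}.
$$

These quantities bound the price of sensing an inferior channel.

**Lemma 4.** *Let $\theta$ be separated.*

*(a) Suppose a list of an optimal plan ends in a channel with idle probability $\theta_{UM}$. Replacing that channel by an inferior channel $i$ causes a loss of at most $bQ^+\Delta_i$.*

*(b) A non-overlapping profile whose set of sensed inferior channels is $J$ has loss at least $qQ^-\sum_{i\in J}\Delta_i$.*

*Proof.* (a) The replaced channel has $M-1$ predecessors, each with idle probability at least $\theta_{UM}$. Its reach is therefore at most $\beta(\theta_{UM})$. By Lemma 3 it is also at most $C^K\Lambda$. Now apply Lemma 1.

(b) Complete the sensing sets to disjoint sets of size $M$ using unused channels from $\{1,\dots,UM\}$, and play the sorted lists. This does not reduce the reward. Let $B$ be the resulting set of $UM$ channels.

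For $v\in[0,1]$, let $\theta(v)$ be the vector on $B$ obtained by replacing $\theta_i$ with $\theta_i+v\Delta_i$ for every $i\in J$. Let $\varphi(v)$ be the best value of a plan on $B$ under $\theta(v)$. The original profile earns at most $\varphi(0)$.

Match $J$ with the channels of $\{1,\dots,UM\}$ missing from $B$. Under this matching, $\theta(v)$ is coordinatewise at most $(\theta_1,\dots,\theta_{UM})$. Hence $\varphi(1)\le V(\theta)$, and the quantity $\Lambda$ computed for $\theta(v)$ is at least the one computed for $\theta$.

Consider a plan that is optimal under $\theta(v)$. By Lemma 3 each of its reaches is at least $C^{-K}\Lambda$. Each is also at least $\beta(\theta_1)$. By Lemma 1, the right derivative of $\varphi$ at $v$ is therefore at least $qQ^-\sum_{i\in J}\Delta_i$. Since $\varphi$ is a maximum of finitely many polynomials, we may integrate over $[0,1]$, which proves (b). ∎

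### 3.2 A Lower Bound on the Regret

A policy is *uniformly good* if $\max\{R(t),0\}=o(t^\alpha)$ for every $\alpha>0$ and every vector of idle probabilities. It *rarely overlaps* if

- $Z(t)=o(t^\alpha)$ for every $\alpha>0$ at every nonzero vector, and
- $Z(t)=o(\ln t)$ at every separated vector.

We restrict overlaps because an overlapping profile can have negative loss. For example, take $U=2$, $M=K=1$ and independent sensing errors. Putting both SUs on channel 1 earns $2bP_f\theta_1$, which exceeds $V(\theta)$ when $\theta_2<(2P_f-1)\theta_1$.

**Theorem 1.** *Let $\theta$ be separated with $\theta_{UM}<1$. Consider a uniformly good policy, possibly centrally scheduled. Suppose that either (a) the policy rarely overlaps, or (b) $\theta_1=\theta_{UM}$. Then*

$$
\liminf_{t\to\infty}\frac{R(t)}{\ln t}\ge qQ^-\sum_{i>UM}\frac{\Delta_i}{\mathrm{kl}(\theta_i,\theta_{UM})}\ge q\,\theta_{UM}(1-\theta_{UM})\,Q^-H. \tag{8}
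$$

*Proof.* Let $T_i(t)$ count the slots in which some SU senses channel $i$. We first show that

$$
R(t)\ge qQ^-\sum_{i>UM}\Delta_i\,\mathbb E[T_i(t)]-o(\ln t). \tag{9}
$$

In case (a), this follows from Lemma 4(b) and $Z(t)=o(\ln t)$.

In case (b), let $g$ be the value of a list whose idle probabilities all equal $\theta_1$. Then $V(\theta)=Ug$, and Lemma 3 shows that $Q^-=\beta(\theta_1)$. An SU earns at most what it would earn alone. Complete its sensing set to $M$ channels with non-inferior channels, and raise its inferior channels to $\theta_1$ one at a time. Lemma 1 shows that the SU earns at most $g-q\beta(\theta_1)\sum\Delta_i$, where the sum runs over the inferior channels it senses. Adding over the SUs gives (9).

Now fix $i>UM$. Obtain $\theta'$ from $\theta$ by setting $\theta'_i=\theta_{UM}+\eta<1$, where $\eta>0$ is small. We claim that

$$
\mathbb E_{\theta'}[t-T_i(t)]=o(t^\alpha)\qquad\text{for every }\alpha>0. \tag{10}
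$$

Under $\theta'$ every optimal plan contains $i$. So non-overlapping profiles have nonnegative loss, and those that do not sense $i$ have loss bounded away from zero. In case (a) this proves (10), because $Z(t)=o(t^\alpha)$ under $\theta'$.

In case (b) it suffices to show, in addition, that every overlapping profile has positive loss for small $\eta$. By continuity and finiteness we may take $\eta=0$. Then each SU earns at most $g$. Suppose that two SUs sense channel $j$. If $\theta'_j<\theta_1$, each of them earns less than $g$. Otherwise, consider the event that $j$ is idle and is the only channel sensed idle by either SU, with both sensing it idle. This event has positive probability. On it, either one SU forgoes a profitable transmission or the two collide. In both cases some SU earns less than $g$. This proves (10).

We finish with the change of measure of Lai and Robbins [17], in the form used in [18]. Add the true states of all sensed channels to the history. The relative entropy between its laws under $\theta$ and $\theta'$ is then $\mathbb E[T_i(t)]\,\mathrm{kl}(\theta_i,\theta'_i)$. By data processing, this is at least $\mathrm{kl}(\mathbb E W,\mathbb E_{\theta'}W)$ for every $[0,1]$-valued function $W$ of the history.

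Take $W=1-T_i(t)/t$ and use $\mathrm{kl}(x,x')\ge x\ln(1/x')-\ln2$. By (10), for large $t$,

$$
\mathbb E[T_i(t)]\,\mathrm{kl}(\theta_i,\theta'_i)\ge\Big(1-\frac{\mathbb E[T_i(t)]}t\Big)(1-\alpha)\ln t-\ln2.
$$

Letting $t\to\infty$ and then $\alpha,\eta\to0$ gives $\liminf\mathbb E[T_i(t)]/\ln t\ge1/\mathrm{kl}(\theta_i,\theta_{UM})$. Together with (9), this proves the first inequality in (8). The second follows from $\mathrm{kl}(x,x')\le(x-x')^2/(x'(1-x'))$. ∎

## 4 Distributed Sensing and Access for Multiple SUs

To match Theorem 1, coordination must cost $o(\ln t)$, and the SUs must not each repeat the whole exploration. In our policy they first guess a plan from a short sample. They check that they agree by following a schedule that is free of loss when the guess is right. Each SU then performs a $1/U$ share of the exploration. A failed check triggers an expensive but rare recovery.

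Several ingredients come from earlier work: guessing and then verifying [19], musical chairs [20], rotation among users [4], exploration at the last position [12], signalling by collisions [6,7], and restarts with squared horizons [21].

In this section, the constants $c$, the constants implied by $O(\cdot)$ and the meaning of "large" may depend on the whole instance. They do not depend on the parameters $n$ and $L$ introduced below.

### 4.1 The Policy

Let $m(\sigma)$ be the last channel of the list $\sigma_0$. Define the *defect* of a plan by

$$
\operatorname{def}(\sigma,\theta)=\big[V(\theta)-F(\sigma,\theta)\big]+\Big[\theta_{m(\sigma)}-\min_{j\in B(\sigma)}\theta_j\Big].
$$

Both brackets are nonnegative. Sorting and relabelling the lists of an optimal plan gives a plan of defect zero. Fix an enumeration of the plans in terms of the public channel labels, and let $\sigma^*$ be the first plan of defect zero under $\theta$.

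Let $\ell$ be a common Lipschitz constant, in the maximum norm on $[0,1]^N$, of the finitely many functions $a_j$, $F(\sigma,\cdot)$ and $\operatorname{def}(\sigma,\cdot)$. The *estimate* of $\theta_j$ from a batch of sensing results is $(\text{sensed-idle frequency}-q)/\delta$.

**Algorithm 1. Setup$(n)$, run by each SU, with $\varepsilon=n^{-1/4}$ and $s=n^{-1/8}$**

1. Sense every channel $n$ times without transmitting. Let $\hat\theta$ be the vector of estimates, clipped to $[0,1]$.
2. Run $n$ rounds, each consisting of $U$ windows of $Nn$ slots indexed by $\mathbb Z_U$.
   - At the start of a round, draw a uniform *rank* in $\mathbb Z_U$ unless already settled.
   - In the window indexed by the current rank, sense the $N$ channels cyclically in their public order, one per slot, and transmit whenever the channel is sensed idle. Stay silent in the other windows.
   - Settle on the current rank permanently if the ACK frequency in its window is at least $\frac bN\sum_j\hat\theta_j-s$.
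3. Adopt the first plan $\sigma$ with $\operatorname{def}(\sigma,\hat\theta)\le s$.

Setup$(n)$ takes $O(n^2)$ slots. We say that it *succeeds* if every SU has $\|\hat\theta-\theta\|_\infty\le\varepsilon$, all SUs adopt $\sigma^*$, and their ranks are distinct.

**Lemma 5.** *Let $\theta\ne0$. If all SUs start Setup$(n)$ together and $n$ is large, it succeeds with probability at least $1-e^{-c\sqrt n}$.*

*Proof.* By Hoeffding's inequality, all estimates are $\varepsilon$-accurate except with probability at most $2UNe^{-2\delta^2\sqrt n}$. Assume that they are. Then all defects are estimated to within $\ell\varepsilon=o(s)$, and $s\to0$. For large $n$, the plans accepted in line 3 are exactly those of true defect zero, so every SU adopts $\sigma^*$.

Put $\mu=\frac bN\sum_j\theta_j>0$. The mean ACK frequency of an SU is $\mu$ if it is alone on its rank, and at most $(1-b)\mu$ otherwise. For large $n$ the threshold lies between these two values, at distance at least $s/2$ from each. So each of the at most $Un$ tests errs with probability at most $e^{-Nns^2/2}$.

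If the tests are error-free, an SU settles exactly when it is alone on its rank. Settled ranks are then distinct. A fresh draw avoids the other $U-1$ ranks with probability at least $1/U$. Hence, with error-free tests, some SU remains unsettled with probability at most $U(1-1/U)^n$. Adding these failure probabilities proves the lemma. ∎

The policy runs in epochs with parameters $L=1,2,4,\dots$. The epoch with parameter $L$ lasts $\lceil e^L\rceil$ slots and starts afresh; any unfinished step is abandoned when it ends. In this epoch put $n=\lceil L^{1/3}\rceil$, $\varepsilon=n^{-1/4}$ and $s=n^{-1/8}$.

An SU with plan $\sigma$ and rank $k$ *plays shift $h$* by playing the list $\sigma_{k+h}$. Each SU has a private *flag*. Once raised, the flag stays raised for the rest of the epoch, and it changes the SU's behaviour only where stated. Every window in Steps 2–4 has $L^2$ slots.

**Algorithm 2. One epoch of the distributed policy, run by each SU**

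1. *Guess.* Run Setup$(n)$, obtaining $\hat\theta$, a rank and a plan $\sigma$. Put $m=m(\sigma)$. Raise the flag if $\hat\theta_j<s$ for some $j\in B(\sigma)$, or if $\hat\theta_i>\hat\theta_m-4s$ for some $i\notin B(\sigma)$.

2. *Audit.* There is one window for each triple $(\tau,h,h')$, where $\tau$ is a plan and $h,h'\in\mathbb Z_U$. In that window, play shift $h$ if $\sigma=\tau$ and shift $h'$ otherwise. Raise the flag if, for some channel $j$ of the list played,
   - (T1) the window's estimate of $\theta_j$ differs from $\hat\theta_j$ by more than $2\varepsilon$, or
   - (T2) the ACK frequency on $j$ is below $a_j(\hat\theta)-s$.

3. *Explore.* An SU flagged in Steps 1–2 is silent throughout this step. For the others there is one window for each rank $k$ and channel $i$, in which they play shift $-k$. If the SU has rank $k$ and $i\notin B(\sigma)$, it replaces $m$ by $i$ during the first $\min\{\nu_i,L^2\}$ slots, where
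$$
\nu_i=\left\lceil\frac{L}{2U\delta^2(\hat\theta_m-\hat\theta_i-3s)^2}\right\rceil. \tag{11}
$$
It raises the flag if the estimate of $\theta_i$ from these slots exceeds $\hat\theta_i+s$.

4. *Alarm.* There is one window for each channel $j$. An SU flagged in Steps 1–3 senses only $j$ and transmits whenever it is sensed idle. Every other SU plays shift 0 throughout this step and applies (T2) in each window.

5. *Commit.* A flagged SU runs Setup$(L^3)$ and adopts its new rank and plan. Each SU then plays shift 0 until the epoch ends.

An SU that explores has $s\le\hat\theta_m-\hat\theta_i-3s\le1$. So for large $L$,

$$
\frac{L}{2U\delta^2}\le\nu_i\le L^2. \tag{12}
$$

### 4.2 Regret Analysis

Given the history at the start of a window in Step 2 or Step 4, the slots of that window are independent and identically distributed. Let $\mathcal E$ be the event that, in all these windows, every sensed-idle frequency and every ACK frequency is within $\delta\varepsilon$ of its conditional mean. The number of windows does not depend on $L$, so Hoeffding's inequality gives

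$$
\Pr(\mathcal E^c)=O\big(e^{-2\delta^2\varepsilon^2L^2}\big)=O(e^{-L}). \tag{13}
$$

**Lemma 6.** *For large $L$, the following statements hold on $\mathcal E$.*

*(a) Suppose an SU is flagged neither in Step 1 nor by (T1). Then $|\hat\theta_j-\theta_j|\le3\varepsilon$ for all $j\in B(\sigma)$. Whenever this SU applies (T2) to a channel $j$, the test fires if and only if another SU senses $j$ in that window.*

*(b) If nobody is flagged in Steps 1–2, then any two SUs either have disjoint sets $B(\sigma)$, or have the same plan and different ranks.*

*(c) If somebody is flagged in Steps 1–3, then everybody is flagged after Step 4. Otherwise nobody is.*

*Proof.* (a) The SU plays each of its lists during Step 2, so passing (T1) gives the stated accuracy. In particular $\theta_j\ge s-3\varepsilon>0$ for $j\in B(\sigma)$.

If no other SU senses $j$, the ACK frequency on $j$ is at least

$$
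a_j(\theta)-\varepsilon\ge a_j(\hat\theta)-(3\ell+1)\varepsilon,
$$

so (T2) does not fire.

Suppose instead that another SU senses $j$. With probability at least $\kappa_j=\theta_jb^2P_f^{2M}$, channel $j$ is idle, both SUs sense it idle, and both sense all their other channels busy. They then collide on $j$. So the ACK frequency is at most $a_j(\hat\theta)+(3\ell+1)\varepsilon-\kappa_j$. Since $\kappa_j>0$ does not depend on $L$, (T2) fires for large $L$.

(b) Two SUs with the same plan and the same rank always play the same list, which contradicts (a). Suppose two SUs have different plans $\sigma,\sigma'$ sharing a channel $j$. Take $\tau=\sigma$, and choose $h,h'$ so that each SU plays its list containing $j$. This again contradicts (a).

(c) An SU flagged in Steps 1–3 senses every channel in turn during Step 4. By (a), every SU not yet flagged then raises its flag. If nobody was flagged in Steps 1–3, the lists played in Step 4 are disjoint by (b), and by (a) no test fires. ∎

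A single exploration test has reliability only $1-e^{-L/U}$. The next lemma shows that a wrong configuration must survive at least $U$ independent tests.

**Lemma 7.** *Let $\mathcal W$ be the event that $\mathcal E$ holds and nobody is flagged, but the SUs do not hold a common optimal plan with distinct ranks. For large $L$, $\Pr(\mathcal W)\le e^{-L}$.*

*Proof.* Condition on a history up to the end of Step 2 in which nobody is flagged and the requirements of $\mathcal E$ hold so far. The accuracy statement of Lemma 6(a), and Lemma 6(b), use only this part of $\mathcal E$. The schedule of Step 3 is now fixed, so tests in different windows are independent.

Let $B_u$ be the channel set of the plan of SU $u$. Call $(u,i)$ a *witness* if $i\notin B_u$ and $\theta_i\ge\min_{j\in B_u}\theta_j$. The estimated defect of this SU's plan is at most $s$. So for a witness, in terms of the estimates of SU $u$,

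$$
\theta_i\ge\min_{j\in B_u}\hat\theta_j-3\varepsilon\ge\hat\theta_m-2s.
$$

To pass its test of channel $i$, the SU must therefore underestimate $\theta_i$ by at least $\hat\theta_m-\hat\theta_i-3s$. By (11) and Hoeffding's inequality, this has probability at most $e^{-L/U}$.

By Lemma 6(b), there are three cases.

*Two SUs $u,v$ have disjoint channel sets.* Name them so that $\min_{B_u}\theta\le\min_{B_v}\theta$. Then $(u,i)$ is a witness for every $i\in B_v$. These $UM\ge U$ tests occupy different windows, so they all pass with probability at most $e^{-L}$.

*All SUs share a plan, with distinct ranks, and a witness $(u,i)$ exists.* Then $(v,i)$ is a witness for every SU $v$. These $U$ tests occupy different windows, and the same bound follows.

*All SUs share a plan $\sigma$, with distinct ranks, and there is no witness.* Every channel in $B(\sigma)$ is then strictly better than every channel outside it. Hence $B(\sigma)=B(\sigma^*)$, and the estimates are $3\varepsilon$-accurate on this set. Using the estimates of any one SU,

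$$
F(\sigma,\theta)\ge F(\sigma,\hat\theta)-3\ell\varepsilon\ge F(\sigma^*,\hat\theta)-s-3\ell\varepsilon\ge V(\theta)-s-6\ell\varepsilon.
$$

There are finitely many plans, so $\sigma$ is optimal for large $L$. Thus $\mathcal W$ cannot occur in this case. ∎

Lemmas 4–7 together give the main result.

**Theorem 2.** *In the model of Section 2, the policy of Algorithm 2 is uniformly good and rarely overlaps. For every separated $\theta$,*

$$
R(t)\le\frac{2b}{\delta^2}\,\min\{\beta(\theta_{UM}),\,C^K\Lambda\}\sum_{i>UM}\frac{\ln t}{\Delta_i}+o(\ln t), \tag{14}
$$

*where $C$ depends only on $(P_d,P_f)$.*

*Proof.* For $\theta=0$ the regret is zero, so let $\theta\ne0$. We bound the expected sum of the positive parts of the losses in an epoch. This also bounds the regret over every initial segment of the epoch. Let $L$ be large.

*Arbitrary $\theta$.* Steps 1–4 and the recovery setup occupy $O(L^6)$ slots. By Lemma 6(c), on $\mathcal E$ either all SUs run the recovery setup together or none does. The rest of the epoch therefore has no loss and no overlap unless $\mathcal E$ fails, $\mathcal W$ occurs, or the joint recovery setup fails.

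By (13) and Lemmas 5 and 7, these events have total probability $O(e^{-L})$. The epoch has $\lceil e^L\rceil$ slots, so they contribute $O(1)$. Both the expected loss and the expected number of overlapping slots in the epoch are thus $O(L^6)$.

*Separated $\theta$.* Suppose the first setup succeeds. Then $\theta_m=\theta_{UM}>0$, and nobody is flagged in Step 1. On $\mathcal E$, test (T1) does not fire. By Lemma 6(a), neither does (T2) in Step 2. By (12), each test in Step 3 fires with conditional probability at most

$$
\exp\big(-2\nu_i\delta^2(s-\varepsilon)^2\big)\le\exp\big(-Ls^2/(4U)\big).
$$

Let $\mathcal G$ be the event that the first setup succeeds, $\mathcal E$ holds and nobody is flagged. The last estimate, (13), Lemma 5 and Lemma 6(c) give

$$
\Pr(\mathcal G^c)\le e^{-cL^{1/6}}.
$$

By the first part of the proof, $\mathcal G^c$ contributes $O(L^6e^{-cL^{1/6}})+O(1)=O(1)$ to the expected loss and to the expected number of overlapping slots.

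On $\mathcal G$, Step 1 takes $O(L^{2/3})$ slots, and no later slot overlaps. Every later slot uses the lists of $\sigma^*$ and has zero loss, except when one SU replaces $m$ by an inferior channel $i$. By (11), the $U$ SUs together spend

$$
(1+o(1))\frac{L}{2\delta^2\Delta_i^2}
$$

slots on channel $i$. By Lemma 4(a), each such slot loses at most $bQ^+\Delta_i$. The epoch therefore has $O(L^{2/3})$ overlapping slots in expectation, and its expected loss is at most

$$
\frac{b}{2\delta^2}\,Q^+H\,L+o(L). \tag{15}
$$

*Summing over epochs.* If slot $t$ lies in the epoch with parameter $L\ge2$, then $t>e^{L/2}$. The parameters of all epochs begun by time $t$ sum to less than $2L<4\ln t$.

For separated $\theta$, summing (15) gives (14), and $Z(t)=O((\ln t)^{2/3})$. For every nonzero $\theta$, both $\max\{R(t),0\}$ and $Z(t)$ are $O((\ln t)^6)$. ∎

In particular, for separated $\theta$ we have $R(t)\le3b\delta^{-2}Q^+H\ln t+C_0$ for all $t\ge1$. Here $C_0$ is a finite constant depending on the instance, which we have not made explicit.

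The two theorems also cover the centralized framework of [1]. There an agent pools all $UM$ sensing results within a slot and assigns up to $UK$ transmissions. This is our model with parameters $(1,UM,UK)$ in place of $(U,M,K)$.

**Corollary 1.** *Fix the detector, $K$ and $\gamma\in(0,1/2)$. Let $\theta$ be separated with $\theta_{UM}\in[\gamma,1-\gamma]$.*

*(a) Among uniformly good policies that rarely overlap, the best coefficient of $\ln t$ is $\Theta(\Lambda H)$, uniformly in $N,U,M$ and $\theta$. A distributed policy attains this order.*

*(b) Fix $U$ as well. For a pooling agent, measured against its own genie, the best coefficient among uniformly good policies is $\Theta\big((M/K)^{U-1}\Lambda^UH\big)$.*

*Proof.* Part (a) combines Theorems 1 and 2. For (b), apply both theorems with parameters $(1,UM,UK)$. Overlaps cannot occur, $H$ is unchanged, and $\Lambda$ becomes $(M/K)^{UK-1}\prod_{j\le UM}y_j=(M/K)^{U-1}\Lambda^U$. ∎

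In this setting, sharing past observations improves the coefficient by at most a constant factor. For $U\ge2$, sharing the current sensing results improves it by a factor exponential in $M$.

## 5 Numerical Results

The values below are evaluations of formulas, not simulations. We take $K=1$ and the detector used in [1], namely $P_d=0.8$ and $P_f=0.3$.

First we examine the allocation of [1, Lemma 3]. Let $U=2$, $M=3$ and

$$
\theta=(0.8,\,0.7,\,0.6,\,0.5,\,0.2,\,0.1,\,0.05).
$$

That lemma selects the lists $(1,5,6)$ and $(2,3,4)$, of total value $0.7(0.908+1.0825)=1.39335$. The lists $(1,4,6)$ and $(2,3,5)$ have total value $0.7(1.022+1.015)=1.4259$. A policy that settles on the first allocation thus loses at least $0.03255$ per slot, and its regret (2) is linear.

The failure is systematic for large $M$. In the allocation of [1], the last channel of SU $U$ is $U+M-1$, and the second channel of SU 1 is $M(U-1)+2$. Let $U\ge2$ and let $\theta$ be strictly decreasing. By Lemma 1, exchanging these two channels gains at least

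$$
\big(\theta_{U+M-1}-\theta_{M(U-1)+2}\big)\big(qP_f-bP_d^{M-1}\big).
$$

For the present detector, this is positive whenever $M\ge13$.

Next, let the $UM$ best channels have idle probability $0.6$ and the others $0.4$. All allocations of the best channels then have the same value, and $Q^-=Q^+=2^{1-M}$. Table 1 compares the bounds. For [1] it lists only the term due to inferior channels, since the other term diverges at ties.

**Table 1.** Coefficient of $\ln t$ per inferior channel (rounded).

| $M$ | First term of [1, Theorem 2] | Upper bound (14) | First lower bound in (8) |
|---|---|---|---|
| 2 | $504U$ | $14$ | $0.25$ |
| 4 | $630U$ | $3.5$ | $0.062$ |
| 8 | $669U$ | $0.22$ | $0.0039$ |
| 16 | $672U$ | $8.5\times10^{-4}$ | $1.5\times10^{-5}$ |

## 6 Conclusion

Every optimal allocation of disjoint sensing sets is balanced, and this determines the cost of exploration up to a factor depending on $K$ and the detector. For separated instances and fixed $K$, anonymous SUs using only sensing results and ACKs achieve a coefficient of $\ln t$ of order $\Lambda H$, where $\Lambda$ decays exponentially in $M$. Under the conditions of Corollary 1, this order is optimal. Open questions include explicit finite-time constants, a sharp law when $K$ grows in proportion to $M$, and the regret against a genie that may use overlapping sensing sets.

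## References

1. Xu, Z., Zhang, Z., Yan, Y., Wang, S.: Channel exploration and exploitation with imperfect spectrum sensing for multiple users. In: IoTaaS 2019, LNICST 316, pp. 261–277 (2020)
2. Zhang, Z., Jiang, H., Tan, P., Slevinsky, J.: Channel exploration and exploitation with imperfect spectrum sensing in cognitive radio networks. IEEE J. Sel. Areas Commun. **31**(3), 429–441 (2013)
3. Anandkumar, A., Michael, N., Tang, A.K., Swami, A.: Distributed algorithms for learning and cognitive medium access with logarithmic regret. IEEE J. Sel. Areas Commun. **29**(4), 731–745 (2011)
4. Liu, K., Zhao, Q.: Distributed learning in multi-armed bandit with multiple players. IEEE Trans. Signal Process. **58**, 5667–5681 (2010)
5. Liu, K., Zhao, Q.: Cooperative game in dynamic spectrum access with unknown model and imperfect sensing. IEEE Trans. Wireless Commun. **11** (2012)
6. Boursier, E., Perchet, V.: SIC-MMAB: synchronisation involves communication in multiplayer multi-armed bandits. In: NeurIPS (2019)
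7. Wang, P.-A., Proutiere, A., Ariu, K., Jedra, Y., Russo, A.: Optimal algorithms for multiplayer multi-armed bandits. In: AISTATS, pp. 4120–4129 (2020)
8. Huang, W., Combes, R., Trinh, C.: Towards optimal algorithms for multi-player bandits without collision sensing information. In: COLT, pp. 1990–2012 (2022)
9. Zhang, R., Miyamoto, H., Combes, R., Yang, S.: An efficient synchronization scheme for distributed bandits. arXiv:2611.09806 (2026)
10. Shi, C., Xiong, W., Shen, C., Yang, J.: Heterogeneous multi-player multi-armed bandits: closing the gap and generalization. In: NeurIPS (2021)
11. Kveton, B., Szepesvári, C., Wen, Z., Ashkan, A.: Cascading bandits: learning to rank in the cascade model. In: ICML (2015)
12. Combes, R., Magureanu, S., Proutiere, A., Laroche, C.: Learning to rank: regret lower bounds and efficient algorithms. In: ACM SIGMETRICS (2015)
13. Kaluguri, Y., Karamchandani, N.: Cascading bandits with noisy observations: algorithms and regret bounds. arXiv:2610.29381 (2026)
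14. Guan, Y.: Bandits with probing: optimal coverage and the role of feedback. arXiv:2609.15248 (2026)
15. Agnetis, A., Detti, P., Pranzo, M., Sodhi, M.: Sequencing unreliable jobs on parallel machines. J. Sched. **12** (2009)
16. Agnetis, A., Lidbetter, T.: The Largest-Z-ratio-First algorithm is 0.8531-approximate for scheduling unreliable jobs on m parallel machines. Oper. Res. Lett. **48**(4), 405–409 (2020)
17. Lai, T.L., Robbins, H.: Asymptotically efficient adaptive allocation rules. Adv. Appl. Math. **6**(1), 4–22 (1985)
18. Garivier, A., Ménard, P., Stoltz, G.: Explore first, exploit next: the true shape of regret in bandit problems. Math. Oper. Res. **44**(2), 377–399 (2019)
19. Karnin, Z.: Verification based solution for structured MAB problems. In: NeurIPS (2016)
20. Rosenski, J., Shamir, O., Szlak, L.: Multi-player bandits – a musical chairs approach. In: ICML, pp. 155–163 (2016)
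21. Auer, P., Ortner, R.: UCB revisited: improved regret bounds for the stochastic multi-armed bandit problem. Period. Math. Hungar. **61**, 55–65 (2010)
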